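# Sequential Linear Bandits with Any Number of Stages and Their Minimax Regret Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sequential linear bandit, the agent pulls one arm from each of $p$ bandits in turn and receives one noisy reward, linear in the Hadamard product of the chosen context vectors. Li, Liang and Xie introduced this problem and studied it experimentally. This paper determines its minimax regret when contexts are revealed stage by stage and every stage has its own unknown distribution. For nonnegative contexts in dimension $d$, the regret over $n$ rounds is $\tilde\Theta(d\sqrt n)$, with no dependence on $p$, not even logarithmic. If each coordinate can be negative at $\nu\le e^{d/20}$ stages, the regret is $\tilde\Theta(d\sqrt n+\sqrt{d\nu n})$. Both upper bounds follow from a general theorem that needs no convexity. For any bounded Lipschitz function of a sum of nonnegative vectors chosen online, capped at $L$ in each coordinate, $\tilde O(dL/\epsilon^2)$ sample paths suffice to learn an $\epsilon$-optimal policy, whatever the number of stages. We also obtain a Bayes regret bound for meta-Thompson sampling, and extend horizon-free learning from the single-item prophet problem to the online allocation of many indivisible resources.

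## I. Introduction

In a linear bandit, an agent repeatedly chooses among arms described by context vectors in $\mathbb R^d$, and its expected reward is an unknown linear function of the chosen vector. The minimax regret over $n$ rounds is $\tilde\Theta(d\sqrt n)$ [4], [5]. This theory assumes that all options of a round are visible at once. Many decisions are instead assembled in stages, and each part must be fixed before the options for the next part appear.

Kveton et al. [2] proposed Meta-TS, which learns the prior of Thompson sampling across tasks, and Basu et al. [3] gave a fully Bayesian variant. In 2024, Li, Liang and Xie [1] adapted Meta-TS to linear bandits and defined the *sequential linear bandit*, in which a round has $p$ stages. Their algorithm predicts the contexts of later stages by those pulled in the previous round. They tested it with $p=3$, nonnegative contexts and the Hadamard product, and gave no regret bound for this model.

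A round of this model is a $p$-step control problem with a different unknown distribution at each step, and only one sample of each distribution arrives per round. Bounding the error of each stage separately requires about $dp/\epsilon^2$ rounds for accuracy $\epsilon$, even with the total variance argument of Azar et al. [6]. Horizon-free reinforcement learning [7] relies on all steps sharing one transition law, which fails here.

The closest earlier result concerns the sale of one item to $p$ independent buyers. Guo et al. [8] learned a near-optimal policy from $\tilde O(p/\epsilon^2)$ samples. Jin et al. [9] removed $p$ for welfare maximization and proved that it cannot be removed for revenue. Related results concern optimal stopping [10], inventory control [11], [12], and allocation with large budgets [13]. We know of no earlier bound independent of $p$ for a general nonconvex objective of a multidimensional state.

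In this paper we prove such a bound (Theorem 1). From it we derive the Bayes regret of a meta-Thompson sampling algorithm (Theorem 2) and the minimax regret of sequential linear bandits (Theorem 3). Stages as such cost nothing. The price is set by how often a coordinate can change sign.

We borrow from [9] the view of Bellman errors as a reverse martingale, the telescoping bound on their variance at a fixed state, and the use of rare events in lower bounds. Controlling variance through squared value functions follows [6], [7]. The regret decompositions come from [3], [4], [14]. Two steps are specific to this work. We chain over the trajectories of the state using randomly shifted grids, known in signal processing as dithering [15], so that every variance in the chain becomes a variance between two translates of one trajectory. We also prove a maximal inequality that avoids a union bound over stages.

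## II. Problem Statement

We write $[n]=\{1,\dots,n\}$, $\circ$ for the Hadamard product, and $u\wedge L$ for the coordinatewise minimum. The letters $C,c$ denote positive absolute constants that may change between lines. The notation $\tilde O,\tilde\Theta$ hides logarithms, but never a dependence on $p$ or on the number of arms.

A round has $p$ stages. At stage $i$, Bandit $i$ shows a finite nonempty set $\mathcal B_i\subset[-1,1]^d$ of contexts, drawn from an unknown distribution $\mathcal D_i$. The agent selects $\boldsymbol b_i\in\mathcal B_i$ before seeing $\mathcal B_{i+1}$. It then receives a reward drawn from $\mathcal N(\boldsymbol b^T\boldsymbol\mu,v^2)$, where
$$\boldsymbol b=\boldsymbol b_1\circ\cdots\circ\boldsymbol b_p .$$
Context sets are independent across stages and rounds, and independent of the parameters and the noise. This is our stochastic formalization of [1, Section V-C].

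The *sign number* $\nu\le p$ is a known integer such that, for each coordinate, at most $\nu$ stages can show a context that is negative in that coordinate. After rescaling, the experiment in [1] has $\nu=0$. Unrestricted contexts have $\nu=p$.

A *policy* is a possibly randomized rule for playing one round. Let $W(\pi,\boldsymbol\mu)$ be the mean reward of policy $\pi$, and let $W^*(\boldsymbol\mu)=\sup_\pi W(\pi,\boldsymbol\mu)$. The regret of a round is $W^*(\boldsymbol\mu)-\boldsymbol b^T\boldsymbol\mu$. We study two totals.

- The *minimax regret* $R^*(n)$ is the smallest worst-case expected regret over $n$ rounds. Here $v=1$, and the worst case is over $\|\boldsymbol\mu\|_1\le1$ and all $\mathcal D_1,\dots,\mathcal D_p$ with sign number $\nu$.
- The *Bayes regret* $R(m,n)$ is the expected regret over $m$ tasks of $n$ rounds. As in [1], $\boldsymbol\mu_*\sim Q=\mathcal N(\boldsymbol\mu_Q,v^2\Sigma_Q)$, and task $s$ has parameter $\boldsymbol\mu_s\sim\mathcal N(\boldsymbol\mu_*,v^2\Sigma_*)$. The tasks share $\mathcal D_1,\dots,\mathcal D_p$, and the expectation includes $\boldsymbol\mu_*$.

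Predicting later contexts from the previous round can have linear regret even when $\boldsymbol\mu$ is known. Take $\boldsymbol\mu=(1/2,1/2)$ and $\mathcal B_1=\{e_1,e_2\}$. Let $\mathcal B_2=\{e_1\}$ with probability $2/3$, and $\mathcal B_2=\{e_2\}$ otherwise. That rule earns $5/18$ per round, whereas $W^*=6/18$.

We will reduce the bandit to the following **planning problem**. Let $L\ge1$ be an integer, and let $f:\mathbb R_+^d\to[0,1]$ be a known function with
$$|f(u)-f(u')|\le\|u-u'\|_\infty,\qquad f(u)=f(u\wedge L).$$
Independent finite nonempty *menus* $M_1,\dots,M_p\subset[0,L]^d$ arrive in order, and a policy selects $a_i\in M_i$ on arrival. Put $J(\pi)=\mathbb E f(\sum_i a_i)$ and $J^*=\sup_\pi J(\pi)$. The menu distributions are unknown. The learner has $N$ independent copies $M_{i,1},\dots,M_{i,N}$ of each $M_i$.

## III. Meta-Thompson Sampling for Sequential Linear Bandits

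The planner runs dynamic programming on a grid. Let $H=\lceil3\log_2(2N)\rceil$, $\eta=2^{-H}$ and $\mathcal Z=\{0,\eta,\dots,L\}^d$. Addition in $\mathcal Z$ is always capped at $L$. For $a\in[0,L]^d$, define its random rounding by
$$\tilde a_j=\eta\lfloor a_j/\eta+U_j\rfloor ,$$
where the $U_j$ are uniform on $[0,1)$ and are drawn afresh after $a$ is selected.

> **Algorithm 1: Planning from samples.**
> 1. Set $\hat V_{p+1}=f$ on $\mathcal Z$.
> 2. For $i=p,\dots,1$, set
> $$h_i(z;M)=\max_{a\in M}\mathbb E_U\hat V_{i+1}(z+\tilde a),\qquad \hat V_i(z)=\frac1N\sum_{t=1}^N h_i(z;M_{i,t}).$$
> 3. Output $\hat V_1(0)$ and the following policy $\hat\pi$. Start from $z_1=0$. At stage $i$, select $a_i$ attaining $h_i(z_i;M_i)$, and set $z_{i+1}=z_i+\tilde a_i$.

To plan for a parameter $\boldsymbol\mu\ne0$, take $L=\nu+\lceil\log(2N)\rceil$. Encode a context $\boldsymbol b$ as $(u,u')\in[0,L]^{2d}$, where $u_j=\min\{L,-\log|b_j|\}$ and $u'_j=\mathbf 1\{b_j<0\}$. Use the objective
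$$f_{\boldsymbol\mu}(u,u')=\frac12+\frac1{5\|\boldsymbol\mu\|_1}\sum_{j=1}^d\mu_j\,e^{-(u_j\wedge L)}\cos\big(\pi(u'_j\wedge L)\big).\tag{1}$$
It is $1$-Lipschitz because $1+\pi<5$. At the sum of the encoded contexts, $5\|\boldsymbol\mu\|_1(f_{\boldsymbol\mu}-\frac12)$ differs from the mean reward by at most $\|\boldsymbol\mu\|_1/N$.

> **Algorithm 2: Sequential Meta-TS.** For each task $s\in[m]$:
> 1. Compute the meta-posterior $\mathcal N(\boldsymbol\mu_{Q,s},v^2\Sigma_{Q,s})$ of $\boldsymbol\mu_*$ by Gaussian conditioning [1, Lemma 1].
> 2. As in [3], start from the prior $\mathcal N(\boldsymbol\mu_{Q,s},v^2(\Sigma_{Q,s}+\Sigma_*))$. This is the exact conditional law of $\boldsymbol\mu_s$.
> 3. In each round, sample $\tilde{\boldsymbol\mu}$ from the posterior. Run Algorithm 1 with objective $f_{\tilde{\boldsymbol\mu}}$ on the context sets of all earlier rounds of all tasks. Play $\hat\pi$, and update the posterior with the product $\boldsymbol b$ and the reward.

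The very first round is played arbitrarily. The running time is linear in $p$ and in the number of arms, and polynomial in $N$ and $L$ for fixed $d$. It is exponential in $d$. The guarantees below are statistical.

## IV. Regret Bounds

We first analyze the planner and then turn to regret. All proofs are in the Appendix.

### A. Key Lemmas

Fix $\alpha\in(0,1)$, and put $\kappa=dL+\log(1/\alpha)$ and $\ell=\log(2N)$. Lemmas 1–3 assume that
$$N\ge C_*\kappa\ell^3\tag{2}$$
for a sufficiently large absolute constant $C_*$.

Adjoin to $\mathcal Z$ a largest state $\dagger$, with $z+\dagger=\dagger$ and $h_i(\dagger;\cdot)=\hat V_i(\dagger)=0$. Call the result $\mathcal Z^\dagger$. Let $\rho(z,z')=\min\{1,\|z-z'\|_\infty\}$, with $\dagger$ at distance $1$ from every other state. Translations do not increase $\rho$. By induction, $h_i(\cdot;M)$ and $\hat V_i$ take values in $[0,1]$ and are $1$-Lipschitz for $\rho$.

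Let $\mathcal F_i$ be generated by the samples of stages $i,\dots,p$, so that $h_i$ is $\mathcal F_{i+1}$-measurable. With $M$ a fresh menu of stage $i$, define
$$g_i(z)=\hat V_i(z)-\mathbb E_M h_i(z;M),\qquad \sigma_i^2(z,z')=\operatorname{Var}_M\big(h_i(z;M)-h_i(z';M)\big).$$
For distinct shifts $\xi,\xi'\in\mathcal Z^\dagger$, put $\delta=\rho(\xi,\xi')$ and
$$\Delta_i(z)=\hat V_i(z+\xi)-\hat V_i(z+\xi'),\qquad \psi_i^{\xi,\xi'}(z)=\frac{\Delta_i(z)^2-\mathbb E[\Delta_i(z)^2\mid\mathcal F_{i+1}]}{\delta}.$$

The menus may force the state to move, so some states are unlikely to be occupied at late stages. To record this, set $\Lambda=NdL/\eta$ and
$$q_i(z)=\mathbb E_M\min_{a\in M}\mathbb P_U(z+\tilde a\ne z),\qquad \tau(z)=\max\Big\{i\le p:\sum_{j\le i}q_j(z)\le\Lambda\Big\}.$$
These quantities do not depend on the sample. A larger state has fewer uncapped coordinates, so $q_i$ is nonincreasing and $\tau$ is nondecreasing in $z$.

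Now hold the sample fixed and run any policy on fresh menus. The policy may use the sample and the roundings of earlier stages. Let $z_1=0$ and $z_{i+1}=z_i+\tilde a_i$. Let $T$ be the first $i\le p$ with $i>\tau(z_i)$, or $T=p+1$ if there is none. For functions $\phi_1,\dots,\phi_p$, write
$$\langle\phi\rangle=\mathbb E\sum_{i<T}\phi_i(z_i),\qquad \Theta=\max\Big\{1,\ \max_{\xi\ne\xi'}\frac{\langle\sigma^2(\cdot+\xi,\cdot+\xi')\rangle}{\rho(\xi,\xi')}\Big\}.$$
Both depend on the policy and the sample, and $\Theta$ is finite.

**Lemma 1.** Every policy satisfies $|J(\pi)-\mathbb E\hat V_T(z_T)|\le2/N$.

Thus rounding and stopping are harmless. The next lemma is the main step. It shows that the errors of different stages cancel along the trajectory, even if the policy was chosen after seeing them.

**Lemma 2.** Let $\varepsilon=C_0\ell^{3/2}\sqrt{\kappa/N}$, where $C_0$ is an absolute constant that does not depend on $C_*$. With probability at least $1-\alpha$, for every policy and all $\xi\ne\xi'$,
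$$|\langle g(\cdot+\xi)\rangle|\le\varepsilon\Theta,\qquad|\langle\psi^{\xi,\xi'}\rangle|\le\varepsilon\Theta .$$

**Lemma 3.** On the event of Lemma 2, every policy has $\Theta\le20$.

Lemma 3 uses commutativity: a shifted trajectory is itself a trajectory, driven by the same choices from another starting point.

**Theorem 1.** For all $d,L,p,N$, every objective $f$ and all menu distributions, with probability at least $1-\alpha$,
$$\max\big\{|\hat V_1(0)-J^*|,\ |\hat V_1(0)-J(\hat\pi)|\big\}\le C\log^{3/2}(2N)\sqrt{\frac{dL+\log(1/\alpha)}{N}} .$$

The factor $dL$ is optimal when $d\ge92$ and $2\le L\le e^{d/20}$. In that range, every learner has worst-case expected suboptimality at least $c\min\{1,\sqrt{dL/N}\}$ (Appendix G).

### B. Regret Analysis of Sequential Meta-TS

**Theorem 2.** Let $S=\mathbb E\|\boldsymbol\mu_1\|_1$. For every $p$ and all context distributions with sign number $\nu$, Algorithm 2 satisfies
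$$\begin{aligned}R(m,n)\le{}& d\sqrt{v^2+2S^2}\,\Big[m\sqrt{n\log(1+n\lambda_{\max}(\Sigma_*))}+\sqrt{mn\log(1+mn\lambda_{\max}(\Sigma_Q))}\Big]\\&+CS\log^2(2mn)\sqrt{d(1+\nu)mn}.\end{aligned}$$

The first line is the cost of learning the instances and their prior, and is already present when $p=1$. The second line is the whole cost of learning the $p$ context distributions. No assumption on the eigenvalues of the design is needed.

### C. Minimax Regret

The dependence on $\nu$ is necessary even if the reward parameter is known.

**Lemma 4.** Let $d\ge92$, $3\le\nu\le\min\{p,e^{d/20}\}$ and $N\ge1$. There are a fixed $\boldsymbol\mu$ with $\|\boldsymbol\mu\|_1=1$ and a random choice of $\mathcal D_1,\dots,\mathcal D_p$ with sign number $\nu$ such that any agent that has seen at most $N$ rounds has expected regret at least $c\min\{1,\sqrt{d\nu/N}\}$ in the next round.

**Theorem 3.** For all $d,n,p$ and $0\le\nu\le p$,
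$$R^*(n)\le C\log^2(2n)\big(d\sqrt n+\sqrt{d\nu n}\big).$$
If also $\nu\le e^{d/20}$ and $n\ge d^2+d\nu$, then
$$R^*(n)\ge c\big(d\sqrt n+\sqrt{d\nu n}\big).$$

With nonnegative contexts, any number of stages is therefore as easy as one, up to logarithms of $n$. With unrestricted signs and $p\le e^{d/20}$, the rate is $d\sqrt n+\sqrt{dpn}$. The lower bounds use exponentially many arms in $d$.

## V. Extension to Online Allocation

Suppose that $d$ resources have integer capacities $B_1,\dots,B_d\le B$, where $B\ge1$. Independent requests arrive in $p$ stages. Each request is a finite set of options that includes rejection. An option has a nonnegative value and consumes a nonnegative integer vector of resources. Assume that every feasible selection has total value at most $1$.

**Corollary 1.** From $\tilde O((dB+\log(1/\alpha))/\epsilon^2)$ samples of each request, one can learn a feasible online policy whose expected value is within $\epsilon$ of the optimal online policy, with probability at least $1-\alpha$.

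For $d=B=1$ this recovers the welfare bound of Jin et al. [9] up to logarithms. For $B=1$, it gives $\tilde O(d/\epsilon^2)$ samples for edge-weighted online matching, and for allocating $d$ items to any number of buyers with arbitrary valuations. General $B$ covers network revenue management without a large-budget assumption.

## VI. Conclusion

We determined the minimax regret of sequential linear bandits with the Hadamard product, up to logarithms of $n$, for every number of stages and all sign numbers up to $e^{d/20}$. The underlying theorem shows that online choices that accumulate in a bounded range can be learned from a number of samples independent of the horizon, for any bounded Lipschitz objective. We have not determined the rate for larger sign numbers, or the best dependence on $d$ when each bandit has few arms.

## Appendix

### A. Preliminary Lemmas

Let $G$ be the centered average of $N$ i.i.d. variables with absolute value at most $r$ and variance $\sigma^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
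$$\mathbb E e^{\lambda G}\le e^{\lambda^2\sigma^2/N}\qquad\text{for }|\lambda|\le N/(2r).\tag{3}$$

The first lemma allows switching times to be chosen in hindsight, at a cost that does not involve $p$.

**Lemma 5.** Let $(\mathcal G_t)_{t=0}^p$ be a filtration. For $j\in[K]$, let $Y_t^j$ be adapted and $w_t^j\ge0$ predictable, with $\mathbb E[e^{\pm Y_t^j}\mid\mathcal G_{t-1}]\le e^{w_t^j}$. Fix $w_0,x\ge1$. With probability at least $1-2e^{-x}$, the following implication holds. If $\sum_t w_t^j\le w_0$ for all $j$, then every nondecreasing map $j(\cdot):[p]\to[K]$ satisfies
$$\sum_{t=1}^p\big(Y_t^{j(t)}-w_t^{j(t)}\big)\le x+CK\log\big(2K(w_0+x)\big).$$

*Proof.* Put $A_t^j=\sum_{u\le t}(Y_u^j-w_u^j)$ and $t_0=0$. Let $t_{r+1}$ be the first $t>t_r$ at which $|A_t^j-A_{t_r}^j|>2$ for some $j$, or $\infty$ if there is none. These stopping times cut $[p]$ into cells $(t_r,t_{r+1}]$, the last of which may be incomplete.

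We first count the cells. Since $\mathbb E[\cosh(a+Y_t^j)\mid\mathcal G_{t-1}]\le e^{w_t^j}\cosh a$, the process
$$\exp\Big(-\sum_{u\le t}w_u^j\Big)\prod_{\text{cells }I}\cosh\Big(\sum_{u\in I,\,u\le t}Y_u^j\Big)$$
is a supermartingale. With probability at least $1-e^{-x}$, its final value is at most $Ke^x$ for every $j$.

Suppose also that $\sum_tw_t^j\le w_0$ for every $j$. As $\log\cosh1>1/3$, at most $3(w_0+x+\log K)$ cells have $|\sum_I Y^j|>1$. At most $w_0$ cells have $\sum_I w^j>1$. Every complete cell has one of these properties for some $j$. Hence there are at most $\bar r=\lfloor4K(w_0+x+\log K)\rfloor$ complete cells.

Next, fix integers $0=r_0\le r_1\le\dots\le r_K\le\bar r$. Switching at stopping times is predictable, so
$$\mathbb E\exp\sum_{j=1}^K\big(A^j_{t_{r_j}\wedge p}-A^j_{t_{r_{j-1}}\wedge p}\big)\le1 .$$
With probability at least $1-e^{-x}$, all these sums are at most $x+K\log(\bar r+1)$.

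The sum in the lemma has the form $\sum_j(A^j_{u_j}-A^j_{u_{j-1}})$ with $0=u_0\le\dots\le u_K=p$. Replace each $u_j$ by the last $t_r\le u_j$. This changes each of the $2K$ terms by at most $2$, so the sum is at most $x+K\log(\bar r+1)+4K$. ∎

**Lemma 6.** Under (2), with probability at least $1-\alpha/2$, every $z\in\mathcal Z$ satisfies $\sum_{i\le\tau(z)}\sigma_i^2(z,\dagger)\le6+4\Lambda$.

*Proof.* Fix $z$, and put $Y=h_i(z;M)-\hat V_{i+1}(z)\in[-1,1]$. Choosing the action least likely to move $z$ shows that $\mathbb E_M Y_-\le q_i(z)$. Therefore
$$\sigma_i^2(z,\dagger)\le\mathbb E_M|Y|\le\hat V_i(z)-\hat V_{i+1}(z)-g_i(z)+2q_i(z).$$
Summing over $i\le\tau(z)$ gives $\sum\sigma_i^2\le1+2\Lambda-\sum g_i$.

Apply (3) with $\lambda=-N/2$, conditionally and in decreasing order of $i$. By Markov's inequality, $-\sum g_i\le\frac12\sum\sigma_i^2+2$ except with probability $e^{-N}$. A union bound finishes the proof, because (2) gives $\log(2|\mathcal Z|/\alpha)\le N$. ∎

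**Lemma 7.** Fix $\xi\ne\xi'$, and let $X_i$ be either $g_i(\cdot+\xi)$ or $\psi_i^{\xi,\xi'}$. For $y,y'\in\mathcal Z^\dagger$, put $\theta=\min\{1,\rho(y,y')/\delta\}$ and
$$\omega_i(y,y')=\sigma_i^2(y+\xi,y'+\xi)+\sigma_i^2(y+\xi',y'+\xi')+\theta^2\sigma_i^2(y+\xi,y+\xi')+\theta^2\sigma_i^2(y'+\xi,y'+\xi').$$
If $32|\lambda|\rho(y,y')\le N$, then
$$\mathbb E\big[e^{\lambda(X_i(y)-X_i(y'))}\mid\mathcal F_{i+1}\big]\le\exp\big(256\lambda^2\omega_i(y,y')/N\big).$$

*Proof.* All expectations are conditional on $\mathcal F_{i+1}$. Let $G_1,\dots,G_4$ be the differences of $g_i$ across the four pairs in $\omega_i$, with the last two multiplied by $\theta$. Each is a centered average of variables bounded by $\rho(y,y')$. The four variances of the summands add up to $\omega_i(y,y')$. For $X_i=g_i(\cdot+\xi)$ the increment is $G_1$, and (3) applies.

For $X_i=\psi_i^{\xi,\xi'}$, let $A_\pm=\Delta_i(y)\pm\Delta_i(y')$. Then $|A_+|\le2\delta$ and $|A_-|\le2\theta\delta$. The increment equals $Y-\mathbb EY$, where $Y=(A_+A_--\mathbb EA_+\,\mathbb EA_-)/\delta$. Moreover,
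$$|Y|\le2|A_--\mathbb EA_-|+2\theta|A_+-\mathbb EA_+|\le2\sum_{r=1}^4|G_r| .$$
Symmetrization and convexity give
$$\mathbb E e^{\lambda(Y-\mathbb EY)}\le\mathbb E\cosh(2\lambda Y)\le\frac14\sum_{r=1}^4\mathbb E\cosh(16\lambda G_r).$$
Now apply (3). ∎

### B. Proof of Lemma 1

Fix a coordinate $j$. The rounding errors $\tilde a_{i,j}-a_{i,j}$ are martingale differences with conditional variance at most $\eta a_{i,j}$. Let $E_j$ be their sum, stopped once $\sum_i a_{i,j}$ reaches $L$ or the round ends. Then $\mathbb EE_j^2\le2L\eta$.

Both the true and the rounded sums are nondecreasing. After capping at $L$, their final values therefore differ by at most $|E_j|$. Hence
$$|J(\pi)-\mathbb Ef(z_{p+1})|\le\sqrt{2dL\eta}\le1/N .$$

The state moves at most $dL/\eta$ times. Given the past, it moves at stage $i$ with probability at least $q_i(z_i)$. Thus $\mathbb E\sum_i q_i(z_i)\le dL/\eta$. If $T\le p$, then
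$$\sum_{i\le T}q_i(z_i)\ge\sum_{i\le T}q_i(z_T)>\Lambda .$$
Markov's inequality gives $\mathbb P(T\le p)\le1/N$. On the complementary event, $\hat V_T(z_T)=f(z_{p+1})$. ∎

### C. Proof of Lemma 2

Let $X_i$ and $\omega_i$ be as in Lemma 7. Note that $X_i(\dagger)=0$.

*Step 1: shifted grids.* For $k=0,\dots,H$, let $\delta_k=2^{-k}$ and choose an offset $o_k\in O_k=\{0,\eta,\dots,\delta_k-\eta\}^d$. For $z\in\mathcal Z$, let $\zeta_k(z)$ be the element of $O_k$ congruent to $o_k-z$ modulo $\delta_k$. Put $\zeta_{-1}(z)=\dagger$ and $\Pi_kz=z+\zeta_k(z)$.

For $k\ge0$, the map $\Pi_k$ rounds upward to a shifted grid and then caps at $L$. It is monotone, and each of its coordinates takes at most $L/\delta_k+1$ values. We have $\Pi_Hz=z$ and $\rho(\Pi_kz,\Pi_{k-1}z)\le2\delta_k$. Also,
$$X_i(z)=\sum_{k=0}^H\big[X_i(\Pi_kz)-X_i(\Pi_{k-1}z)\big].\tag{4}$$

*Step 2: counting paths.* Fix $k$ and the offsets. Along any nondecreasing path, the pair $e_i=(\Pi_kz_i,\Pi_{k-1}z_i)$ moves upward in a product of at most $2d$ totally ordered sets. It therefore stays in a maximal chain of this product. Such a chain has at most $2dL/\delta_k$ steps, and each step raises one coordinate. So there are at most $(2d)^{2dL/\delta_k}$ maximal chains.

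Append $(\dagger,\dagger)$ to the top of each chain, and redefine $e_i=(\dagger,\dagger)$ for $i\ge T$. Each chain now has $K\le4\kappa/\delta_k$ elements. At level $k$, there are at most $\exp(CdL\ell/\delta_k)$ ways to choose the chain, the two offsets, the shifts $\xi,\xi'$, the family $X$ and a sign.

*Step 3: one level.* Call $e=(y,y')$ *active* at stage $i$ if $\rho(y,y')\le2\delta_k$ and $i\le\min\{\tau(y),\tau(y')\}$. For $i<T$ the pair $e_i$ is active, since $\tau$ is nondecreasing.

Put $\lambda_k=\sqrt{N\kappa\ell}/\delta_k$, which is at most $N/(64\delta_k)$ by (2). For active pairs, set
$$Y_i^e=\pm\lambda_k\big(X_i(y)-X_i(y')\big),\qquad w_i^e=256\lambda_k^2\,\omega_i(y,y')/N .$$
Set both to zero otherwise. By Lemma 7, these satisfy the hypothesis of Lemma 5 when stages and chain elements are listed in decreasing order.

We have $\sigma_i^2(z,z')\le2\sigma_i^2(z,\dagger)+2\sigma_i^2(z',\dagger)$, and shifts can only increase $\tau$. So on the event of Lemma 6, $\sum_i w_i^e\le N^C$ for every $e$.

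Apply Lemma 5 with $w_0=N^C$ and $x=C_1\kappa\ell/\delta_k$. For large $C_1$, the failure probabilities sum to at most $\alpha/2$ over all choices in Step 2 and all levels. With probability at least $1-\alpha$, the following then holds for all paths, offsets, shifts, families and levels:
$$\Big|\sum_{i<T}\big[X_i(\Pi_kz_i)-X_i(\Pi_{k-1}z_i)\big]\Big|\le\frac{256\lambda_k}{N}\sum_{i<T}\omega_i(\Pi_kz_i,\Pi_{k-1}z_i)+\frac{C\kappa\ell}{\delta_k\lambda_k}.\tag{5}$$

*Step 4: averaging the offsets.* Fix a sample satisfying (5) and any policy. Draw the offsets uniformly, independently of each other and of the trajectory. For each $z$, the pair $(\zeta_k(z),\zeta_{k-1}(z))$ has a law that does not depend on $z$. Let $(\zeta,\zeta')$ have this law. By linearity of expectation,
$$\mathbb E_o\big\langle\omega(\Pi_k\cdot,\Pi_{k-1}\cdot)\big\rangle=\mathbb E_{\zeta,\zeta'}\big\langle\omega(\cdot+\zeta,\cdot+\zeta')\big\rangle .$$
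On the right, all shifts are constant along the trajectory, so the definition of $\Theta$ applies to each of the four terms of $\omega$. Since $\rho(\zeta,\zeta')\le2\delta_k$, the right side is at most
$$\Theta\big(4\delta_k+2\delta\min\{1,2\delta_k/\delta\}^2\big)\le8\delta_k\Theta .$$
Thus the right side of (5) has expectation at most $C\Theta\sqrt{\kappa\ell/N}$. Summing over the $H+1\le C\ell$ levels in (4) proves the lemma. ∎

### D. Proof of Lemma 3

Fix a policy and shifts $\xi\ne\xi'$. Let $\mathbb E_i$ denote expectation over the rounding of $a_i$ only. Define
$$\gamma_i=h_i(z_i+\xi;M_i)-\mathbb E_i\hat V_{i+1}(z_{i+1}+\xi),$$
and define $\gamma_i'$ in the same way with $\xi'$. Since $z_{i+1}+\xi=(z_i+\xi)+\tilde a_i$, both are nonnegative. The event $\{i<T\}$ is determined before $M_i$ is drawn. Telescoping therefore gives
$$\hat V_1(\xi)-\mathbb E\hat V_T(z_T+\xi)=\langle g(\cdot+\xi)\rangle+\mathbb E\sum_{i<T}\gamma_i .\tag{6}$$
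By Lemma 2, $\mathbb E\sum_{i<T}\gamma_i\le1+\varepsilon\Theta$. The same bound holds for $\gamma'$.

Let $D_i=h_i(z_i+\xi;M_i)-h_i(z_i+\xi';M_i)$, so that $|D_i|\le\delta$. By Jensen's inequality,
$$\mathbb E_i\Delta_{i+1}(z_{i+1})^2\ge(D_i-\gamma_i+\gamma_i')^2\ge D_i^2-2\delta(\gamma_i+\gamma_i').$$
For each fixed $z$, the variable $\Delta_i(z)$ is an average of $N$ terms that are i.i.d. given $\mathcal F_{i+1}$. Its conditional second moment is its squared conditional mean plus $\sigma_i^2(z+\xi,z+\xi')/N$. By the definition of $\psi$, this gives
$$\mathbb E_{M_i}D_i^2=\Delta_i(z_i)^2-\delta\psi_i^{\xi,\xi'}(z_i)+\Big(1-\frac1N\Big)\sigma_i^2(z_i+\xi,z_i+\xi').$$
Combine the last two displays and sum over $i<T$. Since $0\le\Delta_i^2\le\delta^2\le\delta$,
$$\tfrac12\big\langle\sigma^2(\cdot+\xi,\cdot+\xi')\big\rangle\le\delta+\delta\varepsilon\Theta+4\delta(1+\varepsilon\Theta).$$
Maximizing over the shifts gives $\Theta\le10+10\varepsilon\Theta$. By (2) we have $\varepsilon\le1/20$, so $\Theta\le20$. ∎

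### E. Proof of Theorem 1 and Corollary 1

If (2) fails, the theorem is trivial for large $C$. Otherwise, work on the event of Lemma 2 and use (6) with $\xi=0$. By Lemmas 1–3, every policy satisfies
$$J(\pi)\le\hat V_1(0)+20\varepsilon+2/N .$$
For $\hat\pi$ all $\gamma_i$ vanish, so $J(\hat\pi)\ge\hat V_1(0)-20\varepsilon-2/N$. Since $J(\hat\pi)\le J^*$, the theorem follows.

For the corollary, discard options that alone exceed a capacity. Let $u\in\mathbb R_+^d$ be the total consumption and $y$ the total value. Apply Theorem 1 in dimension $d+1$, with $L=B+1$ and
$$f(u,y)=\tfrac12\Big(y\wedge1-\max_j(u_j-B_j)_+\Big)_+ .$$
Then $2f$ equals the value of a feasible selection and vanishes on an infeasible one. So $2J^*$ is at least the optimal online value. Follow $\hat\pi$ until it would exceed a capacity, and reject from then on. This policy is feasible and earns at least $2J(\hat\pi)$. ∎

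### F. Proof of Theorem 2

For the objective (1), let $\hat\pi_{\boldsymbol\mu}$ be the learned policy and put $\hat W(\boldsymbol\mu)=5\|\boldsymbol\mu\|_1(\hat V_1(0)-\frac12)$. For $\boldsymbol\mu=0$, take $\hat W=0$ and any policy. Theorem 1 shows that, for each fixed $\boldsymbol\mu$ and with probability at least $1-\alpha$,
$$\max\big\{|\hat W(\boldsymbol\mu)-W^*(\boldsymbol\mu)|,\ |\hat W(\boldsymbol\mu)-W(\hat\pi_{\boldsymbol\mu},\boldsymbol\mu)|\big\}\le C\|\boldsymbol\mu\|_1\ell^{3/2}\sqrt{\frac{d(\nu+\ell)+\log(1/\alpha)}{N}}.\tag{7}$$

Consider round $t$ of task $s$, with history $\mathcal H$ containing $N$ rounds. The pairs $(\tilde{\boldsymbol\mu},\mathcal H)$ and $(\boldsymbol\mu_s,\mathcal H)$ have the same law. The expected regret of the round is therefore
$$\mathbb E\big[W^*(\tilde{\boldsymbol\mu})-W(\hat\pi_{\tilde{\boldsymbol\mu}},\tilde{\boldsymbol\mu})\big]+\mathbb E\big[\boldsymbol b^T(\tilde{\boldsymbol\mu}-\boldsymbol\mu_s)\big].$$
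The same identity shows that $\tilde{\boldsymbol\mu}$ is independent of the past context sets, because $\boldsymbol\mu_s$ is. By (7) with $\alpha=1/(2N)$, the first term is at most $CS\ell^2\sqrt{d(1+\nu)/N}$. It is at most $2S$ when $N=0$. Summing gives the second line of the theorem.

Write the posterior as $\mathcal N(\hat{\boldsymbol\mu},v^2\Sigma_{s,t})$, and put $x_{s,t}=\boldsymbol b^T\Sigma_{s,t}\boldsymbol b$. Given $\mathcal H$, the parameter $\boldsymbol\mu_s$ is independent of $\boldsymbol b$. By Cauchy–Schwarz, the second term is
$$\mathbb E[\boldsymbol b^T(\tilde{\boldsymbol\mu}-\hat{\boldsymbol\mu})]\le v\sqrt{d\,\mathbb Ex_{s,t}}.$$
The mean absolute value of a Gaussian variable is at least $\sqrt{2/\pi}$ times its standard deviation. Hence $x_{s,t}\le\boldsymbol b^T(\Sigma_Q+\Sigma_*)\boldsymbol b\le2S^2/v^2$, and so
$$x_{s,t}\le(1+2S^2/v^2)\log(1+x_{s,t}).$$

Let $K_Q$ be the Gram matrix of all $mn$ played vectors under $\Sigma_Q$. Let $K_*$ be the block-diagonal matrix of the within-task Gram matrices under $\Sigma_*$. The numbers $1+x_{s,t}$ are the successive Schur complements of $I+K_*+K_Q$. Using $\|\boldsymbol b\|_2^2\le d$,
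$$\begin{aligned}\sum_{s,t}\log(1+x_{s,t})&\le\log\det(I+K_*)+\log\det(I+K_Q)\\&\le md\log(1+n\lambda_{\max}(\Sigma_*))+d\log(1+mn\lambda_{\max}(\Sigma_Q)).\end{aligned}$$
Cauchy–Schwarz over the $mn$ rounds gives the first line of the theorem. ∎

### G. Proof of Lemma 4

Put $D=\lfloor(d-1)/2\rfloor$, $r=\lfloor(\nu-1)/2\rfloor$ and $q=1/(4r)$. The assumptions give $D\ge45$ and $re^{-D/8}\le1/4$. Let $\epsilon=\min\{1,\sqrt{Dr/(16N)}\}$.

For $x\in\{\pm1\}^D$, let $\bar x$ be the average of its coordinates. By Hoeffding's inequality, $\mathcal E=\{x:\bar x>1/2\}$ has density at most $e^{-D/8}$. Let $\mathcal W$ be a maximal subgroup of $\{\pm1\}^D$ that meets $\mathcal E$ only in $\mathbf 1$. Maximality implies that $\mathcal W\circ\mathcal E$ is the whole cube. Thus $|\mathcal W|\ge e^{D/8}$, which is the Gilbert–Varshamov bound.

*The instance.* Contexts have the form $(x_0;x;y)\in\mathbb R\times\mathbb R^D\times\mathbb R^D$, and any spare coordinate has weight zero. Set
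$$\boldsymbol\mu=\Big(\frac38;\ \frac1{8D}\mathbf 1;\ -\frac1{2D}\mathbf 1\Big).$$
Draw hidden words $w_1,\dots,w_r$ independently and uniformly from $\mathcal W$. There are $r$ periods of two stages. Each of these stages offers the all-ones context, together with the following options in period $j$.

- The *steering stage* offers all $(1;w;u)$ with $w\in\mathcal W$, for a single uniformly random $u\in\{\pm1\}^D$.
- The *prize stage* offers nothing more with probability $1-q$. Otherwise a prize appears: it offers all $(1;w;y)$ with $w\in\mathcal S$ and $y\in\{\pm1\}^D$. Here $\mathcal S$ is a uniformly random subset $\mathcal S_0\subset\mathcal W$, to which $w_j$ is added with probability $\epsilon$.

Stage $2r+1$ offers $(1;0;0)$ and $(0;\mathbf 1;\mathbf 1)$. Any later stage offers only the all-ones context. The sign number is at most $\nu$.

If the running product after the periods is $(1;x;y)$, its optimal value is
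$$F(x,y)=\max\Big\{\frac38,\ \frac{\bar x}8-\frac{\bar y}2\Big\}\le\frac58 .$$
Call $y$ *low* if $\bar y\ge-1/2$. Then $F(x,y)=3/8$. The initial $y=\mathbf 1$ is low, and $x$ always lies in $\mathcal W$.

*Optimal values.* Fix the hidden words. At every stage of the periods, the law of the set of states reached by the additional options does not depend on the current $y$. By backward induction, for each $x$ the optimal value is a nondecreasing function of $F(x,y)$. So all low $y$ are equivalent and worst, and $y=-\mathbf 1$ is best. At a low state it is therefore optimal to take a steering option. The value of a low state at the start of period $j$ is thus a constant $c_j$, with $c_{r+1}=3/8$.

Let $\phi(x)$ be the optimal value of $(x,-\mathbf 1)$ after period $j$. Then $\phi(\mathbf 1)=5/8$. For $x\ne\mathbf 1$ we have $F(x,-\mathbf 1)\le9/16$. To exceed $9/16$, either a later prize must appear or a steering stage must offer a move to a state that is not low. This has probability at most $rq+re^{-D/8}\le1/2$. Hence
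$$c_{j+1}\le\phi(x)\le19/32\qquad(x\ne\mathbf 1).$$

Put $Z=\max\{c_{j+1},\max_{w\in\mathcal S_0}\phi(w)\}$. Since $x\circ\mathcal S_0$ has the law of $\mathcal S_0$, the value of a low state $(x,y)$ just before prize stage $j$ is
$$(1-q)c_{j+1}+q\,\mathbb EZ+q\epsilon\,\mathbb E\big(\phi(x\circ w_j)-Z\big)_+ .$$
With probability $1/2$ we have $\mathbf 1\notin\mathcal S_0$, and then $Z\le19/32$. Consequently $x=w_j$ is better than every other $x$ by at least $q\epsilon/64$.

*The agent's loss.* Let $x^{(j)}$ be the agent's first block after steering stage $j$. Let $E_j$ be the event that, up to and including that stage, no prize has appeared and no steering stage has offered a move to a state that is not low. Then $\mathbb P(E_j)\ge1/2$. The expected regret of a round is the sum of its expected losses in optimal value. It is therefore at least
$$\frac{q\epsilon}{64}\sum_{j=1}^r\mathbb P\big(E_j,\ x^{(j)}\ne w_j\big).$$

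The choice $x^{(j)}$ depends on $w_j$ only through at most $N$ earlier context sets of prize stage $j$. Each has Kullback–Leibler divergence at most $q\,\mathrm{kl}(\frac{1+\epsilon}2,\frac12)\le q\epsilon^2$ from its law under $\epsilon=0$. Fano's inequality gives
$$\mathbb P(x^{(j)}=w_j)\le\frac{Nq\epsilon^2+\log2}{D/8}\le\frac14 .$$
The expected regret is thus at least $rq\epsilon/256=\epsilon/1024$. ∎

*Optimality of Theorem 1.* Take $r=\lfloor L/2\rfloor$ and keep only the first $2r$ stages. Encode each context by the indicators of its negative entries. The objective $f(u)=\frac12F(\cos\pi(u\wedge L))$, with the cosine taken coordinatewise, is $1$-Lipschitz on $\mathbb R_+^{2D}$ because $5\pi/16<1$. The proof above gives expected suboptimality at least $c\min\{1,\sqrt{dL/N}\}$.

### H. Proof of Theorem 3

*Upper bound.* Let $\boldsymbol b(t)$ be the product played in round $t$. Put $B(t)=dI+\sum_{u<t}\boldsymbol b(u)\boldsymbol b(u)^T$, and let $\hat{\boldsymbol\mu}(t)$ be the corresponding ridge estimate. For unit Gaussian noise and $\|\boldsymbol\mu\|_2\le1$, [4, Theorem 2] states that, with probability at least $1-1/n$ and for all $t$,
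$$\|\hat{\boldsymbol\mu}(t)-\boldsymbol\mu\|_{B(t)}\le\sqrt{\log\det(B(t)/d)+2\log n}+\sqrt d .$$

Take a $1/n$-net of the unit $\ell_1$ ball, in the $\ell_1$ norm, with at most $(3n)^d$ points. Let $\boldsymbol\mu'$ be the net point nearest to $\boldsymbol\mu$. On the event above, both lie in the ellipsoid $\|\cdot-\hat{\boldsymbol\mu}(t)\|_{B(t)}\le\beta$, where $\beta=C\sqrt{d\log(2n)}$.

In round $t\ge2$, select the net point $\tilde{\boldsymbol\mu}$ in this ellipsoid with the largest $\hat W$, and play $\hat\pi_{\tilde{\boldsymbol\mu}}$. Play arbitrarily if there is no such point. Apply (7) to all net points and rounds, with $\alpha=(3n)^{-d}n^{-2}$. Its right side is at most $\epsilon_t=C\log^2(2n)\sqrt{d(1+\nu)/(t-1)}$. When these bounds hold at round $t$,
$$W^*(\boldsymbol\mu)\le\hat W(\boldsymbol\mu')+\epsilon_t+\tfrac1n\le W(\hat\pi_{\tilde{\boldsymbol\mu}},\tilde{\boldsymbol\mu})+2\epsilon_t+\tfrac1n .$$
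The conditional expected regret is then at most
$$2\epsilon_t+\tfrac1n+2\beta\,\mathbb E\big[\|\boldsymbol b(t)\|_{B(t)^{-1}}\mid\mathcal H\big].$$
Since $\|\boldsymbol b(t)\|_{B(t)^{-1}}\le1$, we have $\sum_t\|\boldsymbol b(t)\|^2_{B(t)^{-1}}\le2\log\det(B(n+1)/d)\le2d\log(1+n)$. The first round and the failure events contribute $O(1)$. Summing over rounds proves the upper bound.

*Lower bound.* We first use the hypercube argument of [5, Chapter 24]. Let $\mathcal B_1=\{0,1\}^d$, and let every other stage offer only $\mathbf 1$. Draw $\boldsymbol\mu$ uniformly from $\{\pm n^{-1/2}\}^d$. Then $\|\boldsymbol\mu\|_1\le1$ because $n\ge d^2$.

Flipping one coordinate of $\boldsymbol\mu$ changes the law of the history by Kullback–Leibler divergence at most $2$. By the Bretagnolle–Huber inequality, in each round each coordinate is chosen wrongly with probability at least $e^{-2}/4$. Each mistake costs $n^{-1/2}$. Hence $R^*(n)\ge e^{-2}d\sqrt n/4$.

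If $d<92$ or $\nu<3$, then $\nu<100$ and this bound suffices. Otherwise, apply Lemma 4 with $N=n$ in every round. Since $n\ge d\nu$, it gives $R^*(n)\ge c\sqrt{d\nu n}$. The larger of the two bounds is at least half their sum. ∎
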